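# The Limit of ω-Subdivision in Constraint Decomposition Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horst and Thoai treat convex programs with a reverse convex constraint on $n$ of the variables by a conical algorithm in $\mathbb R^n$. The vertex $y^0$ of the cones may be any point violating that constraint, but their convergence theorems require exhaustive partitions. We determine what happens if ω-subdivision is used instead, assuming that the convex relaxation has a unique optimal $y$-part $y^c$, which is infeasible.

If the convex constraints form a polytope that is used exactly, and the initial partition is face-to-face, the lower bounds tend to $\min\{c^*,\beta^*\}$. Here $c^*$ is the optimal value, and $\beta^*$ is given by linear programs over the faces of the initial cones. If $n\ge3$ and $y^0\ne y^c$, then every instance, polyhedral or not, has an open set of initial partitions for which the algorithm fails, provided that the first outer approximation is sufficiently accurate. Finally, in the polyhedral case with $n+1$ initial cones and unique minimizers on their faces, fewer than $2^{n+1}$ additional subdivision rays restore convergence, and $2^n-n-2$ can be necessary.

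**Key words:** Global optimization, decomposition, reverse convex constraint, conical algorithms, ω-subdivision, exhaustiveness.

## 1. Introduction

Let $\Omega\subset\mathbb R^{p+n}$ be a compact convex set, let $K\subset\mathbb R^n$ be open and convex, and put $G=\mathbb R^n\setminus K$. For a linear function $c$ we study the problem

$$(P)\qquad c^*=\min\{c(x,y):(x,y)\in\Omega,\ y\in G\},$$

where $c^*=\infty$ if there is no feasible point.

Algorithm 1 of Horst and Thoai (1994) solves (P) by partitioning only the $y$-space into cones with a common vertex $y^0\in K$. The authors point out that $y^0$ can be chosen without reference to $\Omega$. Their Theorem 2.2 assumes an exhaustive partition process, in which nested cones shrink to rays. Their Theorem 2.3 asks for an exhaustive rule only at those iterations where the solution $\bar y$ of the bounding linear program lies outside $G$.

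The natural next step is to drop exhaustiveness altogether and to divide each cone along the ray through $\bar y$. This rule, called *ω-subdivision*, originates in Tuy (1964). Zwart (1973) showed that Tuy's original method, which does not maintain a partition, can cycle, and Thoai and Tuy (1980) obtained convergence by exhaustive partitions. For concave minimization over a polytope, convergence of the conical algorithm with ω-subdivisions alone was eventually proved by Locatelli (1999) and by Jaumard and Meyer (2001). See Kuno and Ishihama (2015) for another proof, and Locatelli and Raber (2000) for simplicial algorithms.

In those conical algorithms the vertex belongs to the polytope over which the linear programs are solved. In (P) the corresponding polytopes are projected level sets of $c$, and they need not contain $y^0$. We show that this difference decides the question. We know of no earlier example in which the conical ω-subdivision process fails on a polytope, nor of a formula for the limit of its bounds.

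Section 2 recalls the algorithm. In Section 3 we compute the limit of its lower bounds when $\Omega$ is a polytope used without approximation and the initial partition is face-to-face. The limit is fixed before the first iteration.

Section 4 shows that, for $n\ge3$ and a sufficiently accurate first outer approximation, every instance becomes a counterexample under suitable initial partitions, unless $y^0$ solves the convex relaxation exactly. For polytopes satisfying a uniqueness condition, it also determines up to a constant factor the worst-case number of further subdivision rays needed when one starts from $n+1$ cones.

Section 5 keeps the reverse convex constraint, the vertex and the initial cones of the numerical example of Horst and Thoai. With a box as $\Omega$, the algorithm then never finds a feasible point.

Define

$$v(y)=\min\{c(x,y):(x,y)\in\Omega\},$$

with $v=\infty$ outside the projection of $\Omega$. This function is convex and has compact level sets. The following assumptions are in force throughout.

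$$\begin{aligned}&(i)\quad \operatorname{int}\Omega\neq\emptyset\ \text{ and }\ y^0\in K,\\ &(ii)\quad v\text{ has a unique minimizer }y^c,\text{ and }y^c\in K.\end{aligned}\tag{1.1}$$

If $y^c$ were in $G$, the convex relaxation would solve (P). We write $c_0=v(y^c)$, so that $c_0<c^*$. All statements refer to exact arithmetic.

## 2. The Branch and Bound Algorithm

### 2.1. Cones and Lower Bounds

Except in Section 5, we place the origin at $y^0$. Horst and Thoai truncate the edges of their cones by means of a large parameter. We truncate at a fixed length $\theta$ which exceeds $|y|$ for all points $(x,y)$ of the first outer approximation of $\Omega$. This amounts to intersecting $K$ with an open ball and does not change (P).

We may therefore assume that $K$ is bounded. Its gauge $\rho$ is then positive outside the origin, and $K=\{y:\rho(y)<1\}$.

A *cone* is a set $F=\operatorname{cone}\{z^1,\dots,z^r\}$ with linearly independent *generators* $z^i$ satisfying $\rho(z^i)=1$. Its *faces* are the cones spanned by nonempty subsets of the generators, including $F$ itself. For $y=\sum\lambda_iz^i$ put $\ell_F(y)=\sum\lambda_i$, and define

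$$R(F)=\{y\in F:\ell_F(y)\ge1\}.$$

We have $\rho\le\ell_F$ on $F$, with equality on the edges. Hence $F\cap G\subseteq R(F)$. Applying the same inequality to the generators of a cone $F'\subseteq F$ gives

$$\ell_{F'}\le\ell_F\ \text{ on }F',\qquad R(F')\subseteq R(F).\tag{2.1}$$

If $F'$ is a face of $F$, then $\ell_{F'}=\ell_F$ on $F'$.

For a polytope $P\supseteq\Omega$, let $v_P\le v$ be defined like $v$, with $P$ in place of $\Omega$. The lower bound of Horst and Thoai (1994, Theorem 2.1) for an $n$-dimensional cone $C$ is

$$\mu(C,P)=\min\{v_P(y):y\in R(C)\}.\tag{2.2}$$

A conical partition is *face-to-face* if any two of its cones meet in $\{0\}$ or in a common face. The usual initial partition has this property. It is obtained from $n+1$ directions whose convex hull contains $0$ in its interior, by taking the cones spanned by any $n$ of them. We call it a *simplex partition*.

### 2.2. The Algorithm

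ALGORITHM 1 (Horst and Thoai, 1994).

**Initialization.** Choose a polytope $P_1\supseteq\Omega$ and a conical partition of $\mathbb R^n$. For each cone solve (2.2) and store an optimal solution $(\bar x,\bar y)$, if there is one.

**Iteration $k$.**

1. Update the incumbent by means of the feasible points among the stored solutions $(\bar x,\bar y)$ and the points $(\bar x,\bar y/\rho(\bar y))$.
2. Discard the cones whose bound is not below the incumbent value. Stop if none is left.
3. Select a cone $C$ with the least bound $\mu_k$ and partition it.
4. If the stored solution of $C$ is not in $\Omega$, cut it off from the current polytope. Solve (2.2) for the subcones.

Except in Section 4.3, the following rule is used in Step 3.

RULE ω. Let $z^1,\dots,z^n$ be the generators of $C$, and let $\bar y=\sum\lambda_iz^i$.

(i) If $\bar y\in G$, use any partition.

(ii) Otherwise form one subcone for each $i$ with $\lambda_i>0$, by replacing $z^i$ with $\bar y/\rho(\bar y)$.

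This is the rule of Theorem 2.3 in Horst and Thoai (1994), with ω-subdivision substituted for the exhaustive rule. Our results hold for every way of breaking ties.

The numbers $\mu_k$ are nondecreasing and at most $c^*$. Let $\mu_\infty$ be their limit, and set $\mu_\infty=c^*$ if the algorithm stops. We say that the algorithm *converges* if $\mu_\infty=c^*$, and that it *stalls* otherwise. In a stalling run, no cluster point of the selected solutions is feasible, and no tolerance smaller than $c^*-\mu_\infty$ produces termination.

By the *polyhedral case* we mean that $\Omega$ is a polytope and $P_1=\Omega$. Case (i) of Rule ω then never occurs, since a cone with $\bar y\in G$ is discarded in Step 2.

## 3. The Limit of the Lower Bounds

### 3.1. Traps

For a cone $F$ of any dimension let $\beta(F)=\min\{v(y):y\in R(F)\}$. We call $F$ a *trap*, with *value* $\beta(F)$, if $c_0<\beta(F)<\infty$ and the minimum is attained at some point $y^*$ with $\ell_F(y^*)>1$.

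Such a point is a local minimizer of $v$ on $F$. By convexity, every trap satisfies

$$\min\{v(y):y\in F\}=v(y^*)=\beta(F).\tag{3.1}$$

Let $\beta^*$ be the least value of a trap among the faces of the initial cones, with $\beta^*=\infty$ if there is none.

The first lemma shows how a face can escape division forever. It allows outer approximation, which we shall need in Section 4.

LEMMA 3.1. *Let the initial partition be face-to-face, let $F$ be a face of one of its cones, and let $\Pi$ be the linear hull of $F$. Suppose that, for some number $\gamma$, every polytope $P$ with $\Omega\subseteq P\subseteq P_1$ has the following properties.*

*(a) $v_P>\gamma$ on $G$.*

*(b) $v_P$ attains its minimum over $\Pi$ at a relative interior point $y_P$ of $F$, with $\ell_F(y_P)>1$ and $c_0<v_P(y_P)\le\gamma$.*

*Then the algorithm is infinite, and $\mu_k<\gamma<c^*$ for all $k$.*

*Proof.* Condition (a) gives $\gamma<c^*$. Call an $n$-dimensional cone $C$ *marked* if $F$ is a face of $C$ and $y^c\in C+\Pi$. The second requirement means that $y^c$ has nonnegative coordinates with respect to those generators of $C$ which lie outside $F$.

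Some initial cone is marked. Indeed, take a relative interior point $y$ of $F$. One initial cone $C$ contains $y+\varepsilon y^c$ for a sequence $\varepsilon\downarrow0$. Then $y^c\in C+\Pi$ and $y\in C$. As the partition is face-to-face, $F$ is a face of $C$.

Now let $C$ be marked, and let its bound be computed with the polytope $P$. For small $\varepsilon>0$ the point $y_P+\varepsilon(y^c-y_P)$ has nonnegative coordinates with sum greater than one, so it lies in $R(C)$. Therefore

$$\mu(C,P)\le(1-\varepsilon)v_P(y_P)+\varepsilon c_0<v_P(y_P)\le\gamma.\tag{3.2}$$

Thus $C$ is not discarded, and its stored solution $\bar y$ lies neither in $G$ nor in $\Pi$.

If $C$ is selected, it undergoes an ω-subdivision. Write $\bar y=\sum\lambda_iz^i$ and $y^c=\sum\xi_iz^i$. Since $\bar y\notin\Pi$, there are indices $j$ with $z^j\notin F$ and $\lambda_j>0$. Choose one which minimizes $\xi_j/\lambda_j$. In the representation

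$$y^c=\frac{\xi_j}{\lambda_j}\,\bar y+\sum_{i\ne j}\Big(\xi_i-\frac{\xi_j}{\lambda_j}\lambda_i\Big)z^i,$$

the coefficients of $\bar y$ and of all $z^i\notin F$ are nonnegative. The subcone obtained by replacing $z^j$ is therefore marked.

Hence a marked cone is present at every iteration, and (3.2) proves the assertion. □

### 3.2. Nested Sequences of Cones

We next show that, in the polyhedral case, traps are the only obstruction to convergence, and that only the faces of the first cone have to be examined. Step 1 below adapts the idea of looking at the extreme points of a limit set, used by Tuy (1991) in his study of subdivision strategies. Step 3 is a strict complementarity argument.

LEMMA 3.2. *Consider the polyhedral case. Let $C_1\supset C_2\supset\cdots$ be an infinite sequence in which $C_{q+1}$ arises from $C_q$ by ω-subdivision at a minimizer $\omega^q\in K$ of $v$ over $R(C_q)$. Put $m_q=v(\omega^q)$ and $m=\lim m_q$. If no cluster point of $\{\omega^q\}$ lies in $G$, then some face of $C_1$ is a trap with value $m$.*

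*Proof.* The sequence $\{\omega^q\}$ is bounded, so there is $\delta\in(0,1)$ with

$$\rho(\omega^q)\le1-\delta\quad\text{for all }q.\tag{3.3}$$

Number the generators $z^{1,q},\dots,z^{n,q}$ of $C_q$ so that a new generator inherits the index of the one it replaces. Let $J\neq\emptyset$ be the set of indices replaced infinitely often, and let $I$ be its complement. For $i\in I$, the generator $z^{i,q}$ equals a fixed vector $a^i$ for all large $q$.

*Step 1. The set $F=\bigcap_qC_q$ equals $\operatorname{cone}\{a^i:i\in I\}$.*

By (2.1), the coordinates of a point $y\in C_q$ with respect to the generators of $C_q$ have sum at most $\ell_{C_1}(y)$. Take a subsequence along which $z^{i,q}\to z^i$ for all $i$. Then $z^i\in F$ and $\rho(z^i)=1$, and the bound on the coordinates shows that $F$ is the conical hull of the $z^i$. Since $F$ is pointed, it is spanned by its extreme rays, and each of them contains some $z^i$.

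Suppose that $z^j$ spans an extreme ray and $j\in J$. Then, for large $q$, we have $z^{j,q}=\omega^{s}/\rho(\omega^{s})$ with $s=s(q)\to\infty$. Hence some cluster point $w$ of $\{\omega^s\}$ lies on this ray. Pass to a subsequence along which $\omega^s\to w$ and along which the generators of $C_s$ and the coordinates of $\omega^s$ converge. This gives

$$w=\sum\lambda_i\tilde z^i,\qquad\tilde z^i\in F,\quad\rho(\tilde z^i)=1,\quad\lambda_i\ge0,\quad\sum\lambda_i\ge1.$$

By extremality, $\tilde z^i=z^j$ whenever $\lambda_i>0$. Thus $\rho(w)\ge1$, contrary to (3.3). Every extreme ray of $F$ therefore contains some $a^i$, which proves the claim. In particular $I\ne\emptyset$.

*Step 2. We have $\beta(F)=m$, and every cluster point of $\{\omega^q\}$ minimizes $v$ over $R(F)$.*

For large $q$ the cone $F$ is a face of $C_q$, so $R(F)=F\cap R(C_q)$. It follows that $v\ge m$ on $R(F)$. A cluster point $w$ belongs to all the nested closed sets $R(C_q)$, and hence to $R(F)$. Lower semicontinuity gives $v(w)\le m$.

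*Step 3. Some minimizer $y^*$ of $v$ over $R(F)$ satisfies $\ell_F(y^*)>1$.*

Assume the contrary, and extend $\ell_F$ to a linear function $\ell$ on $\mathbb R^n$. At every vertex of the polytope $\{(x,y)\in\Omega:y\in R(F)\}$ with $\ell(y)>1$, we then have $c(x,y)>m$. Consequently there is $\eta>0$ such that

$$v(y)-\eta\ell(y)\ge m-\eta\quad\text{on }R(F).$$

Equality holds at any cluster point $w$ of $\{\omega^q\}$; fix one. By linear programming duality, the polyhedral function $v-\eta\ell$ has a subgradient $g'$ at $w$ with $g'(y)\ge g'(w)$ on $R(F)$. Since $2w\in R(F)$, we have $g'(w)\ge0$.

Put $g=g'+\eta\ell$ and $b=g(w)\ge\eta>0$. Then

$$g(y)\ge b\ \text{ on }R(F),\qquad v(y)\ge m+g(y)-b\ \text{ on }\mathbb R^n.\tag{3.4}$$

All cluster points of $\{\omega^q\}$ lie in $R(F)$, so $g(\omega^q)>(1-\delta)b$ for large $q$. By (3.3), the new generators $\omega^q/\rho(\omega^q)$ then satisfy $g>b$. For all large $q$ we thus have

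$$g(z^{j,q})>b\quad(j\in J),\qquad g(z^{i,q})\ge b\quad(i\in I).$$

On the other hand, (3.4) yields $g(\omega^q)\le b+m_q-m\le b$. The coordinates of $\omega^q$ are nonnegative and have sum at least one, so those with index in $J$ must vanish. But then no index of $J$ is replaced for large $q$, a contradiction.

*Step 4. Conclusion.*

Since $\ell_{C_2}(\omega^1)=\rho(\omega^1)<1$, we have $\omega^1\ne\omega^2$. Uniqueness of $y^c$ gives $m>c_0$. Thus $F$ is a trap with value $m$. If all the $a^i$ are generators of $C_1$, the proof is complete.

Otherwise $F$ contains some $\omega^q$, and (3.1) gives $m_q=m$. Let $r$ be the least index with $m_r=m$. By (2.1) we have $\ell_{C_r}(y^*)\ge\ell_F(y^*)>1$, so $C_r$ is itself a trap with value $m$. If $r>1$, then $C_r$ contains $\omega^{r-1}$, whose value is less than $m$. This contradicts (3.1). Hence $r=1$. □

### 3.3. The Limit Formula

THEOREM 3.3. *In the polyhedral case, for every vertex $y^0\in K$ and every face-to-face initial partition, Algorithm 1 with Rule ω satisfies*

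$$\mu_\infty=\min\{c^*,\beta^*\}.$$

*If $\beta^*<c^*$, then $\mu_k<\beta^*$ for all $k$. If $\beta^*>c^*$, the algorithm either stops or has an optimal solution among the cluster points of its selected solutions.*

*Proof.* Suppose that $\beta^*<c^*$. Take a trap of value $\beta^*$ among the initial faces, with a point $y^*$ as in the definition, and let $F$ be its smallest face containing $y^*$. Then $y^*$ lies in the relative interior of $F$. By (3.1) and convexity, it minimizes $v$ over the linear hull of $F$. Lemma 3.1 with $\gamma=\beta^*$ shows that the algorithm is infinite and that $\mu_k<\beta^*$ for all $k$. Thus $\mu_\infty\le\min\{c^*,\beta^*\}$ in all cases.

The reverse inequality is trivial if the algorithm stops. Otherwise König's lemma provides an infinite nested sequence of selected cones, beginning with an initial cone. Its bounds tend to $\mu_\infty$.

If its stored solutions have a cluster point $(x,w)$ with $w\in G$, this point is feasible and has value $\mu_\infty\le c^*$. It is therefore optimal, and $\mu_\infty=c^*$. If they have no such cluster point, Lemma 3.2 gives $\beta^*\le\mu_\infty\le c^*$. Both remaining assertions follow. □

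COROLLARY. *In the setting of Theorem 3.3 the following hold.*

**a.** *If the algorithm stalls, then $c_0<\mu_\infty\le v(y^0)$. In particular, it converges if $y^0=y^c$.*

**b.** *It converges if $n\le2$.*

**c.** *For every $y^0\in K$ there is a simplex partition for which it converges.*

*Proof.* Part a follows from (3.1), because every cone contains $y^0=0$.

For part b, take $F$ and $y^*$ as at the beginning of the preceding proof. If $\dim F=1$, then $y^*\in G$. If $\dim F=n$, then $y^*=y^c$. Both contradict $c_0<\beta^*<c^*$.

For part c, we may assume $y^c\ne0$. If $v(0)<\infty$, let $g$ be a subgradient of $v$ at $0$. Otherwise let $g$ be a linear function which is negative on the projection of $\Omega$. In both cases $g(y^c)<0$. Choose a simplex partition with one direction $y^c$ and with the other directions so close to $-y^c$ that $g$ is positive on them. Each face either contains $y^c$ or has no nonzero minimizer of $v$ with finite value. By (3.1), no face is a trap. □

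REMARK. Convergence for $y^0=y^c$ is the counterpart, for (P), of the theorems of Locatelli and of Jaumard and Meyer.

Given $c_0$, two linear programs decide whether a face $F$ is a trap. The first computes $\beta(F)$, and the second maximizes $\ell_F$ over the optimal set of the first. For a simplex partition, fewer than $2^{n+2}$ linear programs therefore determine $\beta^*$, whatever the value of $p$.

## 4. Stalling and Its Prevention

### 4.1. Stalling on an Arbitrary Instance

In the next theorem $\Omega$ need not be a polytope. We denote by $B$ the closed unit ball of $\mathbb R^{p+n}$.

THEOREM 4.1. *Let $n\ge3$ and $y^0\ne y^c$, and let $c_0<\gamma<\min\{v(y^0),c^*\}$. There are $\delta>0$ and a nonempty open set of $(n+1)$-tuples of directions, each defining a simplex partition, with the following property. Started from any of these partitions and from any polytope $P_1$ with $\Omega\subseteq P_1\subseteq\Omega+\delta B$, Algorithm 1 with Rule ω stalls, and $\mu_k<\gamma$ for all $k$.*

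*Proof.* The set $L=\{y:v(y)\le\gamma\}$ is compact and convex and does not contain $0$. Choose a linear function $h$ which is positive on $L$.

By (1.1), the set $\{y:v(y)<\gamma\}$ has an interior point $w$ outside the line $\mathbb Ry^c$. Since $n\ge3$, there is a two-dimensional subspace $\Pi$ containing $w$ but not $y^c$. Take $u\in\Pi\setminus\{0\}$ with $h(u)=0$, and put $d^\pm=\pm u+\eta w$ for $\eta>0$.

Every $y\in L\cap\Pi$ has the form $y=\sigma u+\tau w$. Here $|\sigma|$ is bounded, and $\tau=h(y)/h(w)$ is bounded below by a positive number. The coordinates of $y$ with respect to the generators $d^\pm/\rho(d^\pm)$ are

$$\tfrac12(\tau/\eta\pm\sigma)\,\rho(d^\pm).$$

As $\eta\downarrow0$ we have $\rho(d^\pm)\to\rho(\pm u)>0$, so both coordinates tend to infinity uniformly on $L\cap\Pi$. Fix $\eta$ so that both exceed one there. Complete $d^+,d^-$ to a tuple $d$ defining a simplex partition.

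For a tuple near $d$, let $F'$ be the cone spanned by its first two directions, and let $\Pi'$ be its linear hull. Since $\Pi'$ passes near $w$, it contains a point with $v<\gamma$. We claim that, for all tuples sufficiently near $d$, all sufficiently small $\delta$, and all polytopes $P$ with $\Omega\subseteq P\subseteq\Omega+\delta B$:

1. $v_P>\gamma$ on $G$;
2. every $y\in\Pi'$ with $v_P(y)\le\gamma$ satisfies $v_P(y)>c_0$, and both of its coordinates with respect to $F'$ exceed one.

If the claim failed along a sequence of tuples tending to $d$, with $\delta\to0$, compactness would give a limit point $(x,y)\in\Omega$ with $c(x,y)\le\gamma$. Failure of 1 would give $y\in G$, contrary to $\gamma<c^*$. Failure of 2 would give $y\in L\cap\Pi$ with either $y=y^c$ or a coordinate at most one. Both are excluded by construction.

The hypotheses of Lemma 3.1 therefore hold for $F'$. □

COROLLARY. *In the polyhedral case with $n\ge3$, Algorithm 1 with Rule ω converges for all face-to-face initial partitions if and only if $y^0=y^c$.*

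### 4.2. Regular Initial Partitions

The preceding proof uses two almost opposite directions. When $n$ is large and a level set is not too thin, most regular partitions fail as well. We use the following standard estimate (Ball, 1997, Lemma 2.2): for a fixed unit vector $e$, a uniformly distributed unit vector $d\in\mathbb R^n$ and $0\le t<1$, the probability that $\langle e,d\rangle\ge t$ is at most $\exp(-nt^2/2)$.

THEOREM 4.2. *Consider the polyhedral case, with $K$ contained in the ball of radius $\kappa$ about $y^0$. Suppose that, for some $\gamma<c^*$, the set $L=\{y:v(y)\le\gamma\}$ contains a ball of radius $r>0$ and has distance at least $r$ from $y^0$. Let the initial directions be the vertices of a regular simplex centred at $y^0$ and rotated uniformly at random. Then Algorithm 1 with Rule ω stalls with probability at least*

$$1-3(n+1)\exp\big(-nr^2/(8\kappa^2)\big).$$

*Proof.* Let $w$ be the centre of the ball in $L$, so that $|w|\le\kappa$. Choose a unit vector $e$ with $\langle e,y\rangle\ge r$ on $L$. With at least the stated probability, the unit directions $d^1,\dots,d^{n+1}$ all satisfy

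$$\langle e,d^i\rangle<\frac r{2\kappa},\qquad|\langle w,d^i\rangle|<\frac r2.$$

In this event every initial generator $z$ has $\langle e,z\rangle<r$. Hence $\ell_C>1$ on $L\cap C$ for every initial cone $C$.

Since $\langle d^i,d^j\rangle=-1/n$ for $i\ne j$, the cone omitting $d^i$ is

$$\{y:\langle y,d^i\rangle\le\langle y,d^j\rangle\text{ for all }j\}.$$

It contains the point $w-rd^i\in L$. Thus every initial cone meets $L$. As $y^c\ne0$, some initial cone does not contain $y^c$. This cone is a trap of value at most $\gamma$, and Theorem 3.3 applies. □

### 4.3. The Number of Additional Rays

We now admit arbitrary finite conical partitions in Step 3 and ask how far they must depart from Rule ω. An edge of a subcone is an *exceptional ray* if it is neither an edge of the divided cone nor the ray through its stored solution $\bar y$. An ω-subdivision creates no exceptional ray, and a bisection creates at most one. We count distinct exceptional rays over the whole run.

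THEOREM 4.3. *Consider the polyhedral case with $n\ge3$ and a given simplex partition.*

**a.** *Suppose that, on each face of an initial cone, $v$ is identically infinite or has a unique minimizer. Then some partition process converges and uses fewer than $2^{n+1}$ exceptional rays. It departs from Rule ω only on the initial cones, in a way which does not depend on $G$.*

**b.** *Let $K$ be the open unit ball about $y^0$. There is a feasible instance with $p=1$, satisfying the hypothesis of part a, on which every convergent partition process uses at least $2^n-n-2$ exceptional rays.*

*Proof.* **a.** The initial cones have $2^{n+1}-2$ faces in all. For each face $F$, let $y_F$ be the minimizer of $v$ on $F$ if it has finite value and is nonzero. Otherwise let $y_F$ be any nonzero point of $F$.

We define partitions $T(F)$ by the familiar pulling construction. If $F$ is a ray, put $T(F)=\{F\}$. Otherwise $T(F)$ consists of the cones spanned by $y_F$ and a member of $T(F')$, where $F'$ runs through the facets of $F$ not containing $y_F$. When an initial cone $C$ is selected, replace it by $T(C)$, and use Rule ω on all resulting cones. Every exceptional ray then passes through one of the points $y_F$.

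Each member of $T(C)$ is spanned by $y_{F_n},\dots,y_{F_1}$ for a chain of faces $C=F_n\supset\dots\supset F_1$. Let $E$ be a face of such a member, and let $i$ be the largest index occurring among its spanning vectors. Then $y_{F_i}\in E\subseteq F_i$.

Suppose that $E$ is a trap, with $y^*$ as in the definition. The minimizer of $v$ on $F_i$ is $y_{F_i}$ or $0$, and both lie in $E$. By (3.1) and uniqueness, this minimizer is $y^*$. Since $y^*\neq0$, we get $y^*=y_{F_i}$. This point lies on an edge of $E$, so $\rho(y^*)=\ell_E(y^*)>1$. Hence $\beta(E)\ge c^*$.

If the algorithm stalled, there would be an infinite nested sequence of selected cones, beginning with a member of some $T(C)$, whose bounds tend to $\mu_\infty<c^*$. Lemma 3.2 would give a trap $E$ of that value, which we have just excluded.

**b.** Let $C_1$ be an initial cone, with unit generators $a^1,\dots,a^n$. For each $S\subseteq N=\{1,\dots,n\}$ with $|S|\ge2$, put $F_S=\operatorname{cone}\{a^i:i\in S\}$ and choose a unit vector $u_S$ in the relative interior of $F_S$. Take $\delta\in(0,1)$ so small that the caps

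$$U_S=\{z:|z|=1,\ \langle z,u_S\rangle\ge1-\delta\}$$

are pairwise disjoint and contain no $a^i$. Put $y_S=(1-\delta)u_S$ and $M=2n/\delta$. Let $c(x,y)=x$, and let $\Omega$ be the convex hull of the points

$$(n-|S|,\ y_S)\quad(|S|\ge2),\qquad(M,0),\qquad(2M,2a^i)\quad(i\in N).$$

The last $n+1$ points span the hyperplane $x=M+\frac M2\ell_{C_1}(y)$, which misses $(0,y_N)$. Thus $\operatorname{int}\Omega\ne\emptyset$.

The projection of $\Omega$ lies in $C_1$. A convex combination of the listed points therefore projects into a face of $C_1$ only if all the points used do so. Hence $v$ has the unique minimizer $y_S$ on $F_S$, with value $n-|S|$, and the unique minimizer $0$ on each edge of $C_1$. Every other initial face meets $C_1$ in one of these sets or in $\{0\}$. So (1.1) and the hypothesis of part a hold, with $y^c=y_N$ and $c_0=0$.

If a feasible point puts total weight $t$ on the last $n+1$ points, then $1\le|y|\le1-\delta+2t$, so $x\ge Mt\ge n$. Since $(2M,2a^1)$ is feasible, we have $n\le c^*<\infty$.

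Fix $S$ with $2\le|S|\le n-1$, and suppose that no exceptional ray meets $U_S$. Call a cone $C\subseteq C_1$ *marked* if it has no generator in $F_S\cap U_S$ and contains $y_S+\varepsilon(y^c-y_S)$ for all small $\varepsilon\ge0$. The cone $C_1$ is marked.

Let $C$ be marked, and write $y_S=\sum\lambda_iz^i$ in terms of its generators. Since $F_S$ is a face of $C_1$, every $z^i$ with $\lambda_i>0$ lies in $F_S$, and therefore outside $U_S$. Thus

$$1-\delta=\langle y_S,u_S\rangle<(1-\delta)\sum\lambda_i,$$

that is, $\ell_C(y_S)>1$. Moving slightly from $y_S$ towards $y^c$ shows that $\mu(C,\Omega)<n-|S|$. Hence $C$ is not discarded, and its stored solution $\bar y$ is not in $F_S$.

When $C$ is partitioned, one of the subcones contains an initial piece of the segment $[y_S,y^c]$. Each generator of that subcone is a generator of $C$, a multiple of $\bar y$, or a point of an exceptional ray. None of these lies in $F_S\cap U_S$, so the subcone is marked. Consequently $\mu_\infty\le n-|S|<c^*$.

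A convergent process thus needs an exceptional ray through each cap $U_S$ with $2\le|S|\le n-1$. These caps are disjoint, and there are $2^n-n-2$ of them. □

## 5. An Illustrative Example

We return to the original coordinates and take $n=3$. The following data are those of the numerical example of Horst and Thoai (1994, Section 4):

- the constraint $y_1y_2y_3\le1$, so that $K=\{y>0:y_1y_2y_3>1\}$;
- the vertex $y^0=(2,2,2)$;
- the initial directions $e^1$, $e^2$, $e^3$ and $-(e^1+e^2+e^3)$.

For any truncation length $\theta>6$, the initial edges end at the points $y^0+\theta e^i$ and $(1,1,1)$. Put

$$Y=[\tfrac32,3]\times[1,3]\times[0,3],\qquad P_1=\Omega=[0,1]\times Y,\qquad c(x,y)=y_1+6y_2-5y_3.$$

Then $y^c=(\frac32,1,3)$ and $c_0=-\frac{15}2$. Every feasible point has $y_3\le\frac23$, so $c^*=\frac{25}6$, attained at $y=(\frac32,1,\frac23)$.

The point $(\frac12,y^0)$ is interior to $\Omega$ and has value $4<c^*$. The instance thus satisfies even the stronger assumption $(ii)'$ which Horst and Thoai impose for their cutting plane algorithm.

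For $i=1,2,3$, the initial cone omitting $e^i$ is

$$C_i=\{y:y_i\le2,\ y_i\le y_j\text{ for all }j\},\qquad\ell_{C_i}(y)=2-y_i+\frac1\theta\sum_j(y_j-y_i).$$

The fourth cone is $C_4=\{y:y\ge y^0\}$. The initial bounds are as follows.

*Cones $C_1$ and $C_4$.* On $Y\cap C_1$ we have $\ell_{C_1}\le\frac12+\frac3\theta<1$, and on $Y\cap C_4$ we have $\ell_{C_4}\le\frac3\theta<1$. Both bounds are $+\infty$.

*Cone $C_2$.* The set $R(C_2)$ contains $y^c$, so the bound is $-\frac{15}2$.

*Cone $C_3$.* Here $y_3\le y_2$, so $c\ge y_1+y_2\ge\frac52$. Equality holds only at $y^*=(\frac32,1,1)$, and $\ell_{C_3}(y^*)=1+\frac1{2\theta}>1$. Thus $C_3$ is a trap with value $\frac52$.

Every proper face of $C_2$ is a face of another initial cone. Hence $\beta^*=\frac52$, and Theorem 3.3 gives

$$\mu_k<\tfrac52\ \text{ for all }k,\qquad\mu_k\to\tfrac52<\tfrac{25}6=c^*.$$

The cone $C_3$, which contains all feasible $y$, is therefore never selected. Its two trial points are infeasible, because $y^*\in K$ and the ray from $y^0$ through $y^*$ leaves $Y$ at $y^*$. All cones generated later lie in $C_2$, where $y_3\ge y_2\ge1$ on $Y$. Algorithm 1 with Rule ω thus runs forever without finding a feasible point.

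## References

Ball, K. (1997), An Elementary Introduction to Modern Convex Geometry. In: Levy, S. (Ed.), *Flavors of Geometry*, Cambridge University Press, 1–58.

Horst, R. and Thoai, N. V. (1994), Constraint Decomposition Algorithms in Global Optimization, *J. Global Optimization* **5**, 333–348.

Jaumard, B. and Meyer, C. (2001), On the Convergence of Cone Splitting Algorithms with ω-Subdivisions, *J. Optimization Theory and Applications* **110**, 119–144.

Kuno, T. and Ishihama, T. (2015), A Convergent Conical Algorithm with ω-Bisection for Concave Minimization, *J. Global Optimization* **61**, 203–220.

Locatelli, M. (1999), Finiteness of Conical Algorithms with ω-Subdivisions, *Mathematical Programming* **85**, 593–616.

Locatelli, M. and Raber, U. (2000), On Convergence of the Simplicial Branch-and-Bound Algorithm Based on ω-Subdivisions, *J. Optimization Theory and Applications* **107**, 69–79.

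Thoai, N. V. and Tuy, H. (1980), Convergent Algorithms for Minimizing a Concave Function, *Mathematics of Operations Research* **5**, 556–566.

Tuy, H. (1964), Concave Programming under Linear Constraints, *Soviet Mathematics Doklady* **5**, 1437–1440.

Tuy, H. (1991), Effect of the Subdivision Strategy on Convergence and Efficiency of Some Global Optimization Algorithms, *J. Global Optimization* **1**, 23–36.

Zwart, P. B. (1973), Nonlinear Programming: Counterexamples to Two Global Optimization Algorithms, *Operations Research* **21**, 1260–1266.
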